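# The 1-Wasserstein Distance Between Log-Concave Measures Needs Exponentially Many Density Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of Wasserstein distances on $\mathbb R^d$ when the densities and all their derivatives can be evaluated at any point. For log-concave measures, this access makes sampling and integration possible with polynomially many queries. We prove that it does not suffice for the 1-Wasserstein distance. Every randomized algorithm with error $d^{-C}$ needs $2^{\Omega(d)}$ queries, even if one measure is the standard Gaussian and the other is log-concave with condition number $1+O(1/d)$. The bound is optimal up to a logarithmic factor in the exponent. It also applies to sampling a near-optimal transport plan and to evaluating a near-optimal Lipschitz critic. For every $p>1$, we prove the same bound for the $p$-Wasserstein distance between smooth measures with polynomial log-Sobolev constants. The proof constructs two random networks whose statistics agree exactly on exponentially large trees, and embeds them in Gaussian space.

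## 1 Introduction

Wasserstein distances are a standard way to compare distributions in machine learning. They serve as training losses for generative models (Arjovsky et al., 2017) and as error measures for approximate inference. Estimating them from samples suffers from the curse of dimensionality (Liang, 2019; Niles-Weed & Rigollet, 2022).

Often, however, more than samples is available. Bayesian posteriors and energy-based models come with log-densities that can be evaluated and differentiated, and such access removes the curse from many problems. With samples and normalized densities, the total variation distance becomes easy to estimate (Canonne & Rubinfeld, 2014). Under log-concavity, function evaluations alone suffice for sampling and integration in polynomial time (Dyer et al., 1991; Lovász & Vempala, 2006). This raises three questions about optimal transport (OT):

- Can the 1-Wasserstein distance between log-concave measures be estimated to error $\varepsilon$ with $\mathrm{poly}(d,1/\varepsilon)$ density queries?
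- Can a near-optimal transport plan or critic be simulated with that many queries?
- Is isoperimetry, which suffices for sampling, enough for any Wasserstein distance?

We answer all three negatively. Our contributions are as follows.

- We prove a $2^{\Omega(d)}$ lower bound for $W_1$ between the standard Gaussian and a small, smooth, log-concave perturbation of it (Theorem 4.1). The bound is tight up to a factor $\log d$ in the exponent (Proposition 4.2).
- We extend it to transport plans and critics (Corollary 4.3), and to $W_p$ for every $p>1$ under a log-Sobolev inequality (Theorem 4.4).
- We give a self-contained lower bound for a network transport problem, based on an exact identity between tree moments (Theorem 4.6).

We know of no earlier superpolynomial lower bound for Euclidean OT with density queries at inverse-polynomial error. Table 1 compares the available lower bounds. All proofs are in Appendix A.

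**Table 1:** Lower bounds for OT.

| | Access beyond samples | Euclidean cost | Inverse-polynomial error | Unconditional |
|---|:-:|:-:|:-:|:-:|
| Liang (2019); Niles-Weed & Rigollet (2022) | ✗ | ✓ | ✓ | ✓ |
| Taşkesen et al. (2023) | ✓ | ✓ | ✗ | ✗ |
| Azarmehr et al. (2025) | ✓ | ✗ | ✓ | ✓ |
| This work | ✓ | ✓ | ✓ | ✓ |

## 2 Preliminaries

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a tensor. The symbol $\gamma_d$ denotes both the standard Gaussian measure on $\mathbb R^d$ and its density.

**Optimal Transport.** For non-negative measures of equal mass and a cost $c:[0,\infty)\to[0,\infty)$, let
$$\mathcal T_c(\mu,\nu)=\inf_\pi\int c(|x-x'|)\,d\pi(x,x'),$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The choice $c(t)=t^p$ gives $W_p^p$. By Kantorovich–Rubinstein duality (Villani, 2009), $W_1(\mu,\nu)=\sup_f\int f\,d(\mu-\nu)$ over 1-Lipschitz functions $f$, called *critics*. In particular, $W_1$ depends only on $\mu-\nu$.

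**Query Model.** A measure $\mu\propto e^{-U}\gamma_d$ is given through $U$. A query at $x$ returns $U(x)$ and all derivatives of $U$ at $x$. Algorithms may be adaptive and randomized, and computation is free. An algorithm *estimates a quantity within $\varepsilon$* if, on every admissible input, its error is at most $\varepsilon$ with probability at least $2/3$.

**Nearly Gaussian Measures.** For $J\ge2$ and $\rho\le1/2$, let $\mathcal G_d(J,\rho)$ consist of the probability measures $e^{-U}\gamma_d$ with $U$ smooth and
$$\sup_x\|\nabla^iU(x)\|\le\rho\qquad(0\le i\le J).$$
Their negative log-densities have Hessians between $(1-\rho)I$ and $(1+\rho)I$. On this class, rejection sampling gives an exact sample with $O(1)$ expected queries. Plain Monte Carlo estimates the total variation distance and the KL divergence to $\gamma_d$ with $O(\varepsilon^{-2})$ queries.

## 3 Related Work

Liang (2019) and Niles-Weed & Rigollet (2022) show that estimating Wasserstein distances from samples is nearly as hard as learning the measures. The latter also prove a statistical-query lower bound. These arguments do not cover algorithms that evaluate the density. Vacher et al. (2021) obtain dimension-free exponents for smooth quadratic OT, with constants that may grow exponentially in $d$. Taşkesen et al. (2023) prove #P-hardness of semi-discrete OT, which concerns running times polynomial in $\log(1/\varepsilon)$. Lower bounds for log-concave sampling with density queries are due to Chewi et al. (2023), but that problem has polynomial complexity.

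The closest techniques come from sublinear algorithms. Behnezhad et al. (2023) prove that estimating the normalized maximum matching size within $\varepsilon$ needs $\Delta^{\Omega(1/\varepsilon)}$ queries in graphs of degree $\Delta$. Azarmehr et al. (2025) prove lower bounds for matching and for the earth mover's distance over an unknown metric. We take from Behnezhad et al. the idea of a long chain of vertex classes joined by rare edges and masked by a few exceptional vertices. Our chain is designed so that the masking is exact, which allows an algebraic proof by moment matching.

Our setting adds two difficulties: the metric is known, and a query may land anywhere, including the middle of an embedded edge. We embed edges by bit-fixing routes (Valiant & Brebner, 1981) and analyze the resulting range queries directly. We also use the familiar sensitivity of $W_p$, $p>1$, to regions of vanishing density (see Niles-Weed & Berthet, 2022).

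## 4 Query Complexity of Wasserstein Distances

We begin with the main result.

**Theorem 4.1. (Log-Concave Measures)** *For every $J\ge2$ there are constants $C,D_0$ such that the following holds for all $d\ge D\ge D_0$. Any algorithm that estimates $W_1(\mu,\gamma_d)$ within $D^{-C}$ for every $\mu\in\mathcal G_d(J,1/D)$ makes at least $2^{D/136}$ queries.*

The proof is in Appendix A.3. Taking $D=d$ gives the exponential bound. Taking $D=\log^2d$ shows that the complexity is already superpolynomial in $d$ at inverse-polylogarithmic error. A standard Hermite truncation shows how close the theorem is to optimal.

**Proposition 4.2. (Upper Bound)** *For $\varepsilon\le1/2$ and $\mu\in\mathcal G_d(2,1/2)$, one can estimate $W_1(\mu,\gamma_d)$ within $\varepsilon$ using $\exp\big(O(\min\{d,\varepsilon^{-2}\}\log(d/\varepsilon))\big)$ queries.*

At error $d^{-C}$, the query complexity is therefore between $2^{\Omega(d)}$ and $d^{O(d)}$. The lower bound also passes to primal and dual solutions.

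**Corollary 4.3. (Plans and Critics)** *Let $\varepsilon=d^{-C}$, with $C$ as in Theorem 4.1. Each of the following tasks needs $2^{\Omega(d)}$ queries on $\mathcal G_d(J,1/d)$.*

1. *Draw one sample from a coupling of $\mu$ and $\gamma_d$ whose cost is at most $W_1(\mu,\gamma_d)+\varepsilon/2$.*
2. *Evaluate, at a given point, a critic $f$ determined by $\mu$ and a random seed, where $\int f\,d(\mu-\gamma_d)\ge W_1(\mu,\gamma_d)-\varepsilon/2$ with probability at least $9/10$.*

Both results are proved in Appendix A.5. For higher orders we have the following, proved in Appendix A.4.

**Theorem 4.4. (Isoperimetric Measures)** *For every $p>1$ there are constants $C,D_0$ such that the following holds for all $d\ge D\ge D_0$. Consider pairs $\mu_\pm\propto e^{-U_\pm}\gamma_d$ with $U_\pm$ smooth, $|U_\pm|\le C\log D$ and $\|\nabla^2U_\pm\|\le D^C$. Any algorithm that estimates $W_p(\mu_+,\mu_-)$ within $D^{-C}$ for all such pairs makes at least $2^{D/136}$ queries.*

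These measures have log-Sobolev constants $D^{O(1)}$ (Holley & Stroock, 1987), and rejection sampling from them takes $D^{O(1)}$ expected queries.

**Remark 4.5.** The exponent $C$ is large and we have not optimized it. The measures in Theorem 4.4 are not log-concave, and we claim no lower bound for log-concave measures when $p>1$.

### 4.1 A Hard Family of Networks

A *network* is the cube $\{\pm1\}^n$ with edge lengths $w(e)\in\{0,1,\infty\}$ and supplies $b(y)\in\{-1,0,1\}$ that sum to zero. A *flow* $F$ uses only edges of finite length. Its cost is $\sum_ew(e)|F(e)|$. Its *residual* $r(y)$ is $b(y)$ minus the net outflow at $y$.

**Theorem 4.6. (Hard Networks)** *Fix an integer $A\ge1$ and let $k\to\infty$ through powers of two. Put*
$$\theta=k^{-A},\qquad N=2^{16k},\qquad 2^n=4k^{12+3A}N,\qquad\bar k=k-1+\tfrac1{2k}.$$
*There are fixed supplies $b$ and two distributions of lengths, YES and NO, with the following properties.*

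1. *Under YES, with probability $1-o(1)$, some flow has cost at most $(\bar k+\theta)N$ and satisfies $\|F\|_\infty\le2$, $\|r\|_\infty\le2$ and $\|r\|_1\le\theta N$.*
2. *Under NO, with probability $1-o(1)$, some $\varphi:\{\pm1\}^n\to\{0,1,2\}$ changes by at most $w(e)$ along each edge $e$ and satisfies $\sum_yb(y)\varphi(y)\ge(\bar k+\frac1{8k})N$.*
3. *If an algorithm reads at most $2^{k/3}$ lengths, its output laws under YES and NO are at total variation distance $o(1)$.*

The proof is in Appendix A.1. The network has $k+1$ layers. In each layer, the vertices that advance the flow have the same expected neighborhood as certain idle vertices. Telling them apart requires identifying two vertices in the preceding layer, so the work doubles with every layer. The flow lost to this masking only accumulates additively.

### 4.2 From Networks to Densities

Let $\ell=k^{-2}$ and define
$$c(t)=t^p\quad(p>1),\qquad c(t)=\sqrt{t^2+\ell^2/4}-\ell/2\quad(p=1).\tag{1}$$
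In both cases $c(t)/t\to0$ as $t\to0$. A small amount of mass can therefore cross a region of positive density almost for free, by many short steps, while crossing an empty gap has a fixed price. This realizes the lengths $0$ and $1$.

**Lemma 4.7. (Embedding)** *Fix $p\ge1$ and $J\ge2$. Take $A=\lceil3p\rceil+2$ in Theorem 4.6 and let $k$ be large. Each choice of lengths $w$ determines smooth functions $u_\pm:\mathbb R^n\to[0,n+2]$ such that:*

1. *The measures $u_\pm\gamma_n$ have a common mass $Z\ge1/2$, and the derivatives of $u_\pm$ up to order $J$ are bounded by $k^{O(1)}$.*
2. *Near any given point, $u_\pm$ can be determined by reading $n$ lengths.*
3. *There are numbers $T_0$ and $G\ge k^{-O(1)}$, independent of $w$, for which $\mathcal T:=\mathcal T_c(u_+\gamma_n,u_-\gamma_n)$ is at most $T_0$ if the flow of Theorem 4.6(1) exists, and at least $T_0+G$ if the function of Theorem 4.6(2) exists.*

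*The implicit constants depend only on $p$ and $J$.*

The proof is in Appendix A.2. For $p=1$, the cost (1) is the Euclidean distance between points on two parallel hyperplanes, less a constant. Since $W_1$ depends only on the difference of the measures, we can scale this difference down and add a Gaussian. This step produces log-concavity.

## 5 Conclusion

Density access, smoothness and log-concavity together do not remove the curse of dimensionality from the 1-Wasserstein distance. Isoperimetry does not remove it from any $W_p$. Two directions remain: finding the sharp power of $1/\varepsilon$ between Theorem 4.1 and Proposition 4.2, and deciding whether Theorem 4.1 extends to orders $p$ slightly above one.

## References

- M. Arjovsky, S. Chintala, L. Bottou. Wasserstein generative adversarial networks. *ICML*, 2017.
- A. Azarmehr, S. Behnezhad, M. Roghani, A. Rubinstein. Tight pair query lower bounds for matching and earth mover's distance. *FOCS*, 2025.
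- S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. *FOCS*, 2023.
- C. Canonne, R. Rubinfeld. Testing probability distributions underlying aggregated data. *ICALP*, 2014.
- S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- M. Dyer, A. Frieze, R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. *J. ACM*, 1991.
- R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.
- T. Liang. Estimating certain integral probability metric (IPM) is as hard as estimating under the IPM. arXiv:1911.00730, 2019.
- L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.
- J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.
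- J. Niles-Weed, P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- B. Taşkesen, S. Shafieezadeh-Abadeh, D. Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. *Math. Program.*, 2023.
- A. Vacher, B. Muzellec, A. Rudi, F. Bach, F.-X. Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. *COLT*, 2021.
- L. Valiant, G. Brebner. Universal schemes for parallel communication. *STOC*, 1981.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Proofs

Throughout, $k$ is a large power of two, so that $n+1\le17k$.

### A.1 Proof of Theorem 4.6

Set
$$\alpha=\frac1{2k},\quad\eta=\frac1{16k^2},\quad z_t=1-(t+1)\alpha,\quad m=16k,\quad\Delta=\frac{k^6}{\theta^2},\quad\Lambda=\frac{k^5\Delta}{\theta}.$$
Then $N=2^m$ and $2^n=4k\Lambda N$.

#### A.1.1 A Layered Random Graph

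There are layers $0,\dots,k$, each a copy of $\{0,1\}^m$. Layers $1,\dots,k-1$ are *internal*. The $\alpha N$ strings whose first $\log_2(2k)$ bits vanish are *sources* in layer $0$ and *sinks* in layer $k$.

Each vertex $v$ in layer $t$ has a label $L_v\in\{0,\dots,t,\circ,\bullet\}$. The labels $\circ$ and $\bullet$ are called *blank*.

- In layer $0$, sources have label $0$ and all other vertices have label $\circ$. Let $\pi_0$ be these label frequencies.
- In internal layer $t$, the law $\pi_t$ gives mass $\alpha$ to each of $0,\dots,t$, mass $\eta z_t$ to $\bullet$, and mass $(1-\eta)z_t$ to $\circ$.
- In layer $k$, the law $\pi_k$ gives mass $\alpha$ to each of $0,\dots,k-1$. Under YES, the remaining mass $z_{k-1}=1/2$ goes to label $k$. Under NO, it is split between $\bullet$ and $\circ$ in proportions $\eta$ and $1-\eta$.

Labels in layers $1,\dots,k$ are drawn independently from these laws. The two models differ only in $\pi_k$.

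For a label $a'$ in layer $t+1$, define a distribution $S_t(\cdot\mid a')$ on $\{0,\dots,t,\text{blank}\}$:

| $a'$ | $S_t(\cdot\mid a')$ |
|---|---|
| $j<t$ | $j$ |
| $t$ | blank with probability $\eta z_t/\alpha$, otherwise $t$ |
| $t+1$ | $t$ with probability $\eta$, otherwise blank |
| $\bullet$ | $t$ |
| $\circ$ | blank |

Let $\bar a$ denote the label $a$ with the two blanks merged, and put $K_t(a,a')=S_t(\bar a\mid a')/\pi_t(\bar a)$. In both models,
$$K_t\le2k,\qquad\sum_a\pi_t(a)K_t(a,a')=1,\qquad\sum_{a'}\pi_{t+1}(a')K_t(a,a')=1.\tag{2}$$
The last identity is immediate for $a<t$. For $a=t$, the label $a'=t$ contributes $(\alpha-\eta z_t)/\alpha$, and the labels $t+1$ and $\bullet$ together contribute $\eta z_t/\alpha$. The blank case follows by taking complements.

There are $\Lambda$ *lanes*. Given the labels, for each lane and each pair $(u,v)$ in layers $(t,t+1)$, independently draw a Poisson number of arcs $u\to v$ with mean
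$$\lambda(u,v)=\frac{\Delta\,K_t(L_u,L_v)}{\Lambda N}.$$

**Lemma A.1. (Tree Moments)** *Let $E$ be a forest of arcs with fewer than $2^{k-1}$ vertices in layer $0$. Then $\mathbb E\prod_{(u,v)\in E}\lambda(u,v)$ is the same under YES and NO.*

*Proof.* By independence we may assume that $E$ is a tree, and we may replace $\lambda$ by $K_t$. A fixed label $a$ in layer $0$ is equivalent to a label drawn from $\pi_0$ with the extra factor $\mathbf 1_a/\pi_0(a)$.

On the labels of layer $t$, consider the functions
$$I_j=\mathbf 1\{\text{label}\notin\{0,\dots,j-1\}\}\quad(0\le j\le t+1),\qquad X_t=\mathbf 1_\bullet-\eta I_{t+1}\quad(t\ge1).$$
Give $I_0$ weight $0$, give $I_j$ weight $2^{j-1}$ for $j\ge1$, and give $X_t$ weight $2^{t-1}$. Let $\mathcal F_t(s)$ be the span of those of weight at most $s$. The identities
$$I_iI_j=I_{\max(i,j)},\qquad I_jX_t=X_t,\qquad X_t^2=(1-2\eta)X_t+\eta(1-\eta)I_{t+1}$$
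show that $\mathcal F_t(s)\,\mathcal F_t(s')\subseteq\mathcal F_t(s+s')$.

Define
$$P_tf(a')=\sum_a\pi_t(a)K_t(a,a')f(a),\qquad P_t^*f(a)=\sum_{a'}\pi_{t+1}(a')K_t(a,a')f(a').$$
If $j\le t$ and $K_t(a,a')>0$, then $I_j(a)=I_j(a')$. By (2), both operators therefore send $I_j$ to $I_j$ for $j\le t$. The table also gives
$$P_tX_t=0,\qquad P_tI_{t+1}=\frac{\eta z_t}{\alpha}(I_t-I_{t+1})+(1-\eta)I_{t+1}-X_{t+1}.$$
The images of $I_{t+1}$, $X_{t+1}$ and $I_{t+2}$ under $P_t^*$ vanish on labels below $t$ and agree on the two blanks. They thus lie in the span of $I_t$ and $I_{t+1}$. Hence neither operator increases weight.

Root the tree and integrate out the labels from the leaves. The resulting function at a vertex $v$ is the product of the images, under $P$ or $P^*$, of the functions at its children. In layer $0$ it is also multiplied by the extra factor, which lies in $\mathcal F_0(1)$. By induction, it lies in $\mathcal F_t(s_v)$, where $t$ is the layer of $v$ and $s_v<2^{k-1}$ counts the layer-$0$ vertices in the subtree of $v$.

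In layer $k$, this function is therefore a combination of $I_0,\dots,I_{k-1}$. The law $\pi_k$ is used only to apply $P_{k-1}^*$ to such a function, or to average it at the root. For $j\le k-1$, both models give $P_{k-1}^*I_j=I_j$ and $\sum_a\pi_k(a)I_j(a)=1-j\alpha$. The two computations coincide. ∎

#### A.1.2 The Network

Write a point of the cube as (floor, lane, position), in a product of cubes with $4k$, $\Lambda$ and $N$ points. Number the floors along a Gray code, so that consecutive floors are adjacent.

For $0\le t<k$, a vertex $u$ of layer $t$ has a *node* $u^+$, consisting of all points with floor $3t$ and position $u$. A vertex $v$ of layer $t+1$ has a node $v^-$, consisting of all points with floor $3t+2$ and position $v$. Edges inside a node have length $0$. For internal $v$, the edge joining $v^-$ to $v^+$ in lane $0$ has length $1$.

Place supply $+1$ in lane $0$ of $v^+$ if $v$ is internal or a source. Place supply $-1$ in lane $0$ of $v^-$ if $v$ is internal or a sink. Each sign occurs $\bar kN$ times.

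The *route* of an arc $u\to v$ consists of the positions
$$(v_1,\dots,v_i,u_{i+1},\dots,u_m),\qquad0\le i\le m.$$
An arc is *dropped* if its route meets the route of another arc with the same layers and lane. Every other arc from layer $t$ becomes a *wire*: a path of length-$0$ edges along its route, in its lane, on floor $3t+1$. Join the wire to $u^+$ by an edge of length $1$ and to $v^-$ by an edge of length $0$. All remaining edges have length $\infty$. Wires are pairwise disjoint.

#### A.1.3 The Flow under YES

Give sources and sinks *load* $\beta=1$. In internal layer $t$, give load $\alpha$ to labels below $t$ and load $z_{t-1}$ to label $t$. All other vertices have load $0$.

Suppose $v$ in layer $t+1$ has an integer label $j$. To each arc into $v$ whose tail has label $\min(j,t)$, assign the amount
$$\frac{\beta(v)}{\Delta\,S_t(\min(j,t)\mid j)}\le\frac1{\Delta\eta}.$$
Assign zero to all other arcs.

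Suppose first that the label frequencies in each layer, and among the sinks, equal their expectations. Given the labels, the expected inflow at $v$ is then $\beta(v)$. The expected outflow at a vertex $u$ of layer $t$ with label $j$ is
$$\frac1{\alpha N}\sum_{v:\ \min(L_v,t)=j}\beta(v)=\begin{cases}\alpha,&j<t,\\\alpha+z_t=z_{t-1},&j=t,\end{cases}$$
where the sum is over integer-labelled vertices of layer $t+1$. This also holds for $t=k-1$, and it equals $\beta(u)$.

The actual frequencies are within $N^{-1/3}$ of their expectations with probability $1-o(1)$. This changes the conditional means by $O(kN^{-1/3})$. Given such labels, each inflow and outflow is a compound Poisson variable with mean at most $2$ and jumps at most $1/(\Delta\eta)$. By Bernstein's inequality, it deviates from its mean by more than $\theta/(8k)$ with probability at most
$$2\exp\big(-\theta^2\Delta\eta/(320k^2)\big)=e^{-\Omega(k^2)}.$$
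So, with probability $1-o(1)$, all $2kN$ inflows and outflows are within $\theta/(4k)$ of the loads.

For each $i$, a given position is the $i$-th point of the routes of $N$ pairs. By the Mecke formula for Poisson processes, the expected total amount on dropped arcs is thus at most
$$2kN\cdot(m+1)^2\cdot\frac{2k\Delta}{\Lambda}=O(\theta N/k).$$
By Markov's inequality, this amount is at most $\theta N/4$ with probability $1-o(1)$.

Send the amount of each remaining arc along a simple path from lane $0$ of $u^+$, through its wire, to lane $0$ of $v^-$. For internal $v$, also send $1-\beta(v)$ directly from $v^+$ to $v^-$. Then $\|F\|_\infty\le2$, $\|r\|_\infty\le2$, and
$$\|r\|_1\le2kN\cdot\frac\theta{4k}+2\cdot\frac{\theta N}4=\theta N.$$
Every path used has length one. The cost is therefore the total flow leaving the nodes $v^+$, which is at most $(\bar k+\theta)N$. This proves part 1.

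#### A.1.4 The Dual Function under NO

Set $\varphi=1+\mathbf 1\{L_v\text{ is an integer}\}$ on $v^+$ and $\varphi=\mathbf 1\{L_v\ne\circ\}$ on $v^-$. On a wire, use the value at its head node. Elsewhere use $0$.

This function is constant along edges of length $0$. It could change by $2$ along an edge of length $1$ only for an arc from an integer label to $\circ$. No such arc exists, because $K_t$ vanishes on these pairs. Since there are as many sources as sinks,
$$\sum_yb(y)\varphi(y)=\bar kN+\#\{\text{sinks labelled }\circ\}-\#\{\text{internal vertices labelled }\bullet\}.$$
The difference of the two counts has expectation at least $\big(\frac{1-\eta}{4k}-\frac1{16k}\big)N$ and variance $O(kN)$. Chebyshev's inequality proves part 2.

#### A.1.5 Indistinguishability

A *rectangle query* $(t,i,y)$ returns all arcs from layer $t$ whose route has $i$-th point $y$, together with their lanes. Their endpoint pairs range over a set $B\times B'$ with $|B||B'|=N$. Here $B$ is an interval when the first bit is read as least significant, and $B'$ is an interval when it is read as most significant.

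One length can be found with $(m+2)^2$ rectangle queries. Indeed, only edges with an endpoint on a wire floor are random. We list the arcs through that endpoint. If exactly one uses its lane, we inspect the rest of its route to see whether it is dropped. It therefore suffices to consider a deterministic algorithm making $Q=2^{k/2}$ rectangle queries.

**The discovered arcs form a small forest.** Call a transcript *good* if its arcs form a forest with at most $M=2^{k-2}$ arcs. Given the labels and the past, the new arcs in a query form a Poisson process of total mean at most $2k\Delta$. Each vertex on the longer side of the rectangle receives mean at most $2k\Delta/\sqrt N$.

No cycle is created if the new arcs have distinct, previously unseen endpoints on the longer side. Hence a transcript fails to be good with probability at most
$$\frac{2k\Delta Q}{M}+Q\,\frac{4k\Delta M+(2k\Delta)^2}{\sqrt N}=o(1).$$

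**Absent arcs carry almost no information.** Call the labels *typical* if, in each layer $t$ and each interval $B$, every label $a$ occurs $\pi_t(a)|B|\pm N^{1/8}\sqrt{|B|}$ times. We require this in both orders, except that layer $0$ needs only the first order, in which the sources are equally spaced.

By Hoeffding's inequality, the labels are typical with probability $1-o(1)$, even with half the tolerance. Changing $2M$ labels changes a count by at most $\sqrt{2M|B|}\le\frac12N^{1/8}\sqrt{|B|}$. So the labels remain typical with probability $1-o(1)$, uniformly, after conditioning on any $2M$ of them.

Suppose the labels are typical, and let $B,B'$ be intervals with $|B||B'|\le N$. Summing first over the longer one and using (2) gives
$$\Big|\sum_{u\in B,\,v\in B'}K_t(L_u,L_v)-|B||B'|\Big|\le2k(k+3)N^{7/8}.$$
The set $R$ of all queried pairs splits into at most $4Q^2$ such rectangles. Its total Poisson intensity $\lambda(R)$, summed over lanes, therefore satisfies
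$$\big|\lambda(R)-\Delta|R|/N\big|\le8Q^2\Delta k(k+3)N^{-1/8}=o(1).\tag{3}$$

**Comparing likelihoods.** A good transcript $\mathsf t$ determines $R$ and a forest $E$. Given the labels, its probability is $e^{-\lambda(R)}\prod_E\lambda(u,v)$. By Lemma A.1, the number
$$H(\mathsf t)=e^{-\Delta|R|/N}\,\mathbb E\prod_E\lambda(u,v)$$
is the same in both models. By (3),
$$\mathbb P_{\rm YES}(\mathsf t,\ \text{typical})\le(1+o(1))H(\mathsf t).$$
Conditioning on the at most $2M$ labels in $E$ and using (3) again gives
$$\mathbb P_{\rm NO}(\mathsf t)\ge(1-o(1))H(\mathsf t).$$
Both estimates are uniform in $\mathsf t$. Under YES, the transcript is good and the labels are typical with probability $1-o(1)$. Summing over good transcripts proves part 3. ∎

### A.2 Proof of Lemma 4.7

The cost (1) is convex and increasing. It satisfies $c(0)=0$, $c(t)\le t^p$ and $c(\ell)\ge\ell^p/2$, and it is $p$-Lipschitz on $[0,1]$. Let $\tau\le\ell$ be an inverse power of $k$, fixed below, and put $\delta=\tau/6$.

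**Construction.** Rescale fixed smooth cutoffs with values in $[0,1]$ to obtain the following functions.

- $\chi$ vanishes on $(-\infty,2\ell]$ and equals one on $[3\ell,\infty)$.
- $\psi_1$ is even, vanishes on $[-\ell/2,\ell/2]$, and equals one where $|t|\ge\ell/2+\tau$.

Put $\psi_0=1$ and $\psi_\infty=0$. For a cube point $y$, and an edge $e$ at $y$ in direction $i$, define
$$\chi_y(x)=\prod_j\chi(y_jx_j),\qquad g_e(x)=\psi_{w(e)}(x_i)\prod_{j\ne i}\chi(y_jx_j).$$
Set
$$g=\sum_y\chi_y+\sum_eg_e,\qquad u_\pm=g+\delta\sum_{y:\ b(y)=\pm1}\chi_y.$$

Given $x$, choose $y$ with $y_jx_j\ge0$ for all $j$. Within distance $2\ell$ of $x$, only $\chi_y$ and the $n$ functions $g_e$ with $e$ incident to $y$ can be nonzero. This proves part 2, the bound $u_\pm\le n+2$, and the derivative bounds.

Let $\kappa=\int\chi\,d\gamma_1\ge(1-3\ell)/2$. Each $\chi_y\gamma_n$ has mass $\kappa^n$. So the two masses agree, and $Z\ge(2\kappa)^n\ge1/2$. This proves part 1.

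**Lower bound on $\mathcal T$.** Let $\varphi$ be as in Theorem 4.6(2). Take points $x,x'$ with nonzero coordinates at which $g>0$, and let $y,y'$ be their sign vectors. We claim that
$$c(\ell)\,|\varphi(y)-\varphi(y')|\le c(|x-x'|).\tag{4}$$
This is clear if $y=y'$. It also holds if $|x-x'|\ge2\ell$, because $c(2\ell)\ge2c(\ell)$.

In the remaining case, $|x_i|,|x_i'|<2\ell$ whenever $y_i\ne y_i'$. A point with $g>0$ has at most one such small coordinate. Hence $y$ and $y'$ are joined by an edge $e$, and $g_e(x),g_e(x')>0$. If $w(e)=0$, then $\varphi(y)=\varphi(y')$. If $w(e)=1$, then $|x-x'|\ge\ell$ and $|\varphi(y)-\varphi(y')|\le1$. This proves (4).

Integrating (4) against any coupling gives
$$\frac{\mathcal T}{\delta\kappa^nN}\ge c(\ell)\Big(\bar k+\frac1{8k}\Big).\tag{5}$$

**Upper bound on $\mathcal T$.** Let $F,r$ be as in Theorem 4.6(1). For a measure $\Gamma$ on pairs of points, write $\Gamma^1,\Gamma^2$ for its marginals.

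We first work in one dimension, with $w\in\{0,1\}$. Start at a point $t$ distributed according to $\chi\gamma_1$, and move to $-t$. Stop at every intermediate point of a uniformly shifted copy of $\tau\mathbb Z$. If $w=1$, skip the stops of absolute value less than $\ell/2+\tau$.

Consider the expected counting measure of the steps, viewed as pairs of points. Its marginals differ by $(\chi(s)-\chi(-s))\gamma_1(s)$. Its first marginal has density at most
$$\chi(s)\gamma_1(s)+\frac{\psi_w(s)}\tau\int_{|s|}^\infty\gamma_1\le\frac3\tau\,\psi_w(s)\gamma_1(s).$$
All steps have length at most $\tau$, except for one of length at most $\ell+4\tau$ when $w=1$. By convexity, the short steps cost at most $2t\,c(\tau)/\tau$ in total. Also $\int2t\,\chi(t)\,d\gamma_1(t)\le1\le4\kappa$.

Apply this construction in the direction of an edge $e$ from $y$ to $y'$. Keep the other coordinates fixed, weighted by $\prod_{j\ne i}\chi(y_jx_j)\gamma_1(x_j)$. We obtain a measure $\Gamma_e$ with
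$$\Gamma_e^1-\Gamma_e^2=(\chi_y-\chi_{y'})\gamma_n,\qquad\Gamma_e^1\le\frac3\tau g_e\gamma_n,$$
$$\int c\,d\Gamma_e\le\kappa^n\Big(w(e)\,c(\ell+4\tau)+\frac{4c(\tau)}\tau\Big).$$

The residual sums to zero. Let $\Gamma_r$ be any coupling of the positive and negative parts of $\sum_yr(y)\chi_y\gamma_n$. Put $M_p=\int|x|^p\,d\gamma_n=O(k^{p/2})$. Each $\chi_y$ is supported in one orthant, and $2^{-n}\le2\kappa^n$, so
$$\int c\,d\Gamma_r\le2^{p-1}\|r\|_1\,2^{-n}M_p\le2^pM_p\,\theta N\kappa^n.$$

Orient each edge along $F$, and let $\Gamma=\Gamma_r+\sum_e|F(e)|\Gamma_e$. Then
$$\delta(\Gamma^1-\Gamma^2)=(u_+-u_-)\gamma_n,\qquad\delta\Gamma^1\le g\gamma_n\le u_+\gamma_n.$$
Adding the measure $u_+\gamma_n-\delta\Gamma^1$ on the diagonal turns $\delta\Gamma$ into a coupling of $u_+\gamma_n$ and $u_-\gamma_n$. Since $\sum_e|F(e)|\le n2^n$,
$$\frac{\mathcal T}{\delta\kappa^nN}\le\big(c(\ell)+4p\tau\big)(\bar k+\theta)+\frac{4n2^n}N\cdot\frac{c(\tau)}\tau+2^pM_p\theta.\tag{6}$$

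**Parameters.** By the choice of $A$, we have $(1+2^pM_p)\theta\le c(\ell)/(32k)$ for large $k$. Moreover $2^n/N=k^{O(1)}$, and $c(\tau)/\tau$ is at most $\tau^{p-1}$ for $p>1$ and at most $\tau/\ell$ for $p=1$. A sufficiently high inverse power $\tau$ of $k$ therefore makes the right side of (6) at most $c(\ell)(\bar k+\frac1{16k})$. Together with (5), this proves part 3 with
$$T_0=\delta\kappa^nN\,c(\ell)\Big(\bar k+\frac1{16k}\Big),\qquad G=\frac{\delta\kappa^nN\,c(\ell)}{16k}.$$
Here $G\ge k^{-O(1)}$ because $\kappa^nN\ge N/2^{n+1}$. ∎

### A.3 Proof of Theorem 4.1

Let $k$ be the largest power of two with $17k\le D$, so that $k>D/34$. Appending the same independent Gaussian coordinates to two measures does not change $W_p$. We may therefore work in dimension $n+1$.

Apply Lemma 4.7 with $p=1$. Let $\zeta$ be a fixed smooth probability density, rescaled to have support in $[-\sigma,\sigma]$, where $\sigma=G/(20(n+2))$. Define
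$$h(x,z)=\frac{u_+(x)\,\zeta(z-\ell/2)-u_-(x)\,\zeta(z)}{\gamma_1(z)},\qquad\mu=(1+\omega h)\gamma_{n+1}.$$
The function $h$ has Gaussian mean zero, and its derivatives of orders $0,\dots,J$ are bounded by $k^{O(1)}$. For a suitable inverse power $\omega$ of $k$, the derivatives of $U=-\log(1+\omega h)$ of orders $0,\dots,J$ are thus at most $1/(34k)\le1/D$. So $\mu\in\mathcal G_{n+1}(J,1/D)$ for every choice of lengths.

By duality, $W_1(\mu,\gamma_{n+1})/\omega$ is the $W_1$ distance between $u_+\gamma_n\otimes\zeta(\cdot-\ell/2)$ and $u_-\gamma_n\otimes\zeta$. Replacing $\zeta$ by a point mass changes this by at most $2\sigma Z$. After the replacement, moving $(x,\ell/2)$ to $(x',0)$ costs $c(|x-x'|)+\ell/2$. Hence
$$\Big|\frac{W_1(\mu,\gamma_{n+1})}\omega-\mathcal T-\frac{\ell Z}2\Big|\le\frac G{10}.$$

Choose $C$ so that $D^{-C}\le\omega G/10$. Suppose an algorithm achieves this error with at most $2^{k/4}$ queries. By Monte Carlo, $k^{O(1)}$ evaluations of $u_+$ estimate $Z$ within $G/10$ with probability $1-o(1)$. Combining the two estimates gives $\mathcal T$ with error less than $G/2$.

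By Lemma 4.7(3), this identifies YES and NO correctly with probability at least $2/3-o(1)$ in each model. It reads at most $n(2^{k/4}+k^{O(1)})\le2^{k/3}$ lengths, which contradicts Theorem 4.6(3). So more than $2^{k/4}\ge2^{D/136}$ queries are needed. ∎

### A.4 Proof of Theorem 4.4

Choose $k$ as above and apply Lemma 4.7 with the given $p$ and $J=2$. For an inverse power $\iota$ of $k$, let
$$U_\pm=-\log(u_\pm+\iota),\qquad\mu_\pm=\frac{(u_\pm+\iota)\gamma_n}{Z+\iota},\qquad\nu_\pm=\frac{u_\pm\gamma_n}Z.$$
Then $|U_\pm|=O(\log k)$ and $\|\nabla^2U_\pm\|\le k^{O(1)}$.

The measure $\mu_\pm$ is a mixture of $\nu_\pm$ and $\gamma_n$, with weight at most $2\iota$ on $\gamma_n$. Also $\nu_\pm\le2(n+2)\gamma_n$. Therefore
$$W_p^p(\mu_\pm,\nu_\pm)\le2\iota\,W_p^p(\gamma_n,\nu_\pm)\le\iota\,k^{O(1)},\qquad W_p(\nu_+,\nu_-)\le k^{O(1)},$$
with exponents independent of $\iota$.

We have $\mathcal T=Z\,W_p^p(\nu_+,\nu_-)$, and the map $(z,t)\mapsto z|t|^p$ is $k^{O(1)}$-Lipschitz on the relevant range. Choose $\iota$ small enough and then $C$ large enough. An estimate of $W_p(\mu_+,\mu_-)$ within $D^{-C}$, together with a Monte Carlo estimate of $Z$ from $k^{O(1)}$ evaluations, then gives $\mathcal T$ with error less than $G/2$. The last paragraph of Appendix A.3 completes the proof. ∎

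### A.5 Proofs of Proposition 4.2 and Corollary 4.3

Put $h=e^{-U}-1$. Then $|h|\le1$ and $\int h\,d\gamma_d=0$.

*Proof of Proposition 4.2.* Let $s=\lceil4/\varepsilon^2\rceil$ and $B=\binom{d+s}{s}$. Let $\Pi$ be the projection in $L^2(\gamma_d)$ onto the Hermite polynomials of degrees $1,\dots,s$. Estimate the coefficients of $\Pi h$ by averages over $Q=\lceil12B/\varepsilon^2\rceil$ Gaussian points, and call the resulting polynomial $\hat h$. Then $\mathbb E\|\hat h-\Pi h\|_2^2\le B/Q$, so $\|\hat h-\Pi h\|_2\le\varepsilon/2$ with probability at least $2/3$.

A critic $f$ of Gaussian mean zero has Hermite coefficients satisfying $\sum_i|i|f_i^2=\int|\nabla f|^2d\gamma_d\le1$. Hence
$$|\langle f,h-\hat h\rangle|\le\|\Pi h-\hat h\|_2+(s+1)^{-1/2}\le\varepsilon.$$
Output $\sup_f\langle f,\hat h\rangle$. The query bound follows from $B\le(d+s)^{\min\{d,s\}}$. ∎

*Proof of Corollary 4.3.* In the first task, average $|X-Y|$ over independent samples from the coupling. In the second, fix the seed and average $(f(X)-f(0))h(X)$ over independent $X\sim\gamma_d$. Both variables have variance $O(d)$. So $O(d/\varepsilon^2)$ repetitions estimate $W_1(\mu,\gamma_d)$ within $\varepsilon$ with probability at least $2/3$. Theorem 4.1 with $D=d$ gives the claim. ∎
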